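# THREE SEATS STOP, FOUR NEED NOT: THE TERMINATION THRESHOLD OF CERTIFIED RESOLVING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certified resolving lets one seat of a multiplayer game improve its payoff while proving that the Nash gap does not rise. When the seats take turns, the process is meant to end at a certificate-stable profile, where no seat has a worthwhile certified update left. We ask whether it can always get there, and find that the answer changes between three seats and four. With at most three, a damped round robin reaches an $\varepsilon$-stable profile from every blueprint within $60/\varepsilon^2$ updates, in every perfect-recall game with payoffs in $[0,1]$. This gives a fully polynomial approximation scheme. With four, a stable profile may be out of reach of every sequence of safe updates, and whether one can be reached is undecidable in a single fixed zero-sum normal-form game. Finding a stable profile by any means is PPAD-complete at four seats. The update rule matters even at three, where termination of the undamped round robin is undecidable.

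## 1 INTRODUCTION

Subgame resolving refines a precomputed blueprint during play. In two-player zero-sum games this can be done without making the refined strategy more exploitable (Burch et al., 2014). For more players, Li & Huang (2026) bound the harm that a delivered update does to the Nash gap. Anonymous (2027) turns such a bound into a linear constraint, so that a seat can compute its most profitable update among those certified not to raise the gap.

That paper also lets the seats resolve in rotation until all of them pass. It calls the resulting profiles *certificate-stable*, and shows that they include every Nash equilibrium and some other profiles. It does not prove that the rotation ends, and eight of its twelve runs on three-player Kuhn poker were cut off by a step limit. Must a stable profile be reachable from the blueprint at all? Is one easier to find than an equilibrium?

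Both answers are yes for three seats and no for four, the second assuming that PPAD is intractable. Suppose each seat goes only halfway to its best certified update. The mover's regret then falls below the gap, and nobody else loses more than half of their distance from it. Once two different seats have moved, both are clearly below the gap. At a table of three, this leaves one seat alone at the top, and that seat can lower the gap by itself.

At a table of four, two seats can block each other at the top forever. Their regrets then impose bilinear constraints on the other two, and these constraints can encode any computation.

We prove three things.

- **Three seats can always stop quickly.** A damped round robin needs at most $60\,\mathsf{Gap}(\beta)/\varepsilon^2$ updates from a blueprint $\beta$, whatever the size of the game (Theorem 1). Some power of $1/\varepsilon$ is unavoidable (Proposition 1).
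- **Whether four seats can stop is undecidable.** In one fixed game, no algorithm separates the blueprints that certified resolving can carry to an exact equilibrium from those where no safe sequence reaches even an approximately stable profile (Theorem 2). For the undamped rule, three seats already make termination undecidable (Theorem 3).
- **The search problem has the same threshold.** An $\varepsilon$-stable profile can be found in polynomial time at three seats (Corollary 1). At four the problem is PPAD-complete (Theorem 4).

## 2 RELATED WORK

**Safe resolving.** The two-player theory is due to Burch et al. (2014) and Brown & Sandholm (2017), among others. The closest work to ours is Anonymous (2027). The certificate, its convexity, the round robin and the notion of stability all come from there. Neither that paper nor Li & Huang (2026) bounds the length of repeated resolving.

**Descent on the Nash gap.** Tsaknakis & Spirakis (2008) and Deligkas et al. (2017) descend on the largest regret by joint steps, which need not profit any mover. The former first equalise the two regrets by a unilateral move, and Lemma 3 is a certified version of that idea. Yongacoglu et al. (2024) study a different restriction on updates, satisficing, under which a path to equilibrium always exists.

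**Shared constraints.** A cap on the Nash gap is a shared constraint that is convex for each seat separately. Rosen (1965) proves that equilibria exist under joint convexity, and Bernasconi et al. (2024) prove hardness results for coupled constraints. Jordan & Kamgarpour (2025) give an $O(\varepsilon^{-3})$ method for potential games with separately convex constraints; Theorem 1 assumes no potential. Our elementary Lemma 5, which we use only as a gadget, appears to conflict with the general existence claim in their Theorem 3.4 (February 2026 version).

**Undecidable dynamics.** Andrade et al. (2023) and Hirota (2026) embed computation in replicator dynamics, and Milionis et al. (2022) give topological obstructions to convergence for continuous dynamics. Theorem 2 instead quantifies over all safe sequences, however they are chosen. Storing a machine's memory in real coordinates or in probabilities is standard (Koiran et al., 1994; Ummels & Wojtczak, 2011).

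## 3 PRELIMINARIES AND CERTIFICATE STABILITY

**Games and updates.** Games are finite, with perfect recall and $n\ge2$ seats. A strategy is a sequence-form realisation plan, and mixtures are taken between plans. Seat $p$ has payoff $u_p(\sigma)$, best-response value $\mathrm{BRV}_p(\sigma)$ and *regret* $r_p=\mathrm{BRV}_p-u_p$. The Nash gap is $\mathsf{Gap}=\max_p r_p$, and an $\alpha$-equilibrium is a profile of gap at most $\alpha$.

An *update* $\sigma\to\sigma'$ changes the strategy of one seat $i$. Put $\delta_p=u_p(\sigma')-u_p(\sigma)$, and call $\delta_i$ the *gain*. The update is *safe* if $\mathsf{Gap}(\sigma')\le\mathsf{Gap}(\sigma)$.

**Certificates.** A *resolve* is an update confined to a public subgame. Group the subgame's entries by the information that opponent $j$ holds there. A group $\eta$ has counterfactual reach $\omega_\eta$, and $\mathrm{CBV}_j(\eta;\sigma)$ is $j$'s best continuation value conditional on it. The deficit of $j$ is

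$$K_j=\sum_\eta\omega_\eta\,[\mathrm{CBV}_j(\eta;\sigma')-\mathrm{CBV}_j(\eta;\sigma)]_+ .$$

Define the *charges* $\rho_i=r_i(\sigma)-\delta_i$ and $\rho_j=r_j(\sigma)+K_j-\delta_j$ for $j\ne i$. The resolve is *certified* if every charge is at most $\mathsf{Gap}(\sigma)$. These are the $0$-certified resolves of Anonymous (2027).

**Lemma 1 (Anonymous, 2027, Lemma 1 and Proposition 2).** *Each $\rho_p$ is convex in the resolver's plan and equals $r_p(\sigma)$ when the plan is unchanged. Moreover $r_p(\sigma')\le\rho_p$, with equality for $p=i$, so certified resolves are safe. A certified resolve of largest gain in a given subgame is found by a linear program of polynomial size.*

The whole game counts as a public subgame, and in a normal-form game it is the only one. Section 7 treats the case where it is excluded. It has one group, of weight one, so its charges are

$$\rho_p=\max\{\mathrm{BRV}_p(\sigma),\mathrm{BRV}_p(\sigma')\}-u_p(\sigma').\tag{1}$$

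In particular, such a charge never exceeds the range of $p$'s payoffs.

**Definition 1 (Stability).** A profile is *$\varepsilon$-stable* if no seat has a certified resolve of gain above $\varepsilon$ in any public subgame.

Every $\varepsilon$-equilibrium is $\varepsilon$-stable.

## 4 THREE SEATS: HALF STEPS ALWAYS STOP

**The damped round robin.** Let payoffs lie in $[0,1]$ and fix $\varepsilon\in(0,1)$. A seat *leads* if its regret exceeds every other regret by at least $\varepsilon/6$. The seats take turns in a fixed cyclic order. On its turn, a seat does the following.

1. It computes, against the current profile, a certified resolve of largest gain $g$ over all public subgames.
2. If $g>\varepsilon$ or the seat leads, it takes a *half step*, to the midpoint of its current plan and that resolve. Otherwise it passes.

The run stops when all seats pass in succession or the gap is at most $\varepsilon$. In both cases the profile is $\varepsilon$-stable.

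**Lemma 2 (Half steps).** *Let $\mathsf{Gap}(\sigma)\le G$, and call $G-r_p$ the room of seat $p$. A half step is certified, adds $g/2$ to the mover's room, and leaves every other seat at least half of its room.*

*Proof.* By convexity, the charge of $p$ at the midpoint is at most $(r_p+\mathsf{Gap}(\sigma))/2$. This is at most $\mathsf{Gap}(\sigma)$ and at most $(r_p+G)/2$. The mover's regret falls by exactly $g/2$. □

**Lemma 3 (Leaders).** *A half step by a leading seat multiplies the gap by at most $1-\varepsilon/12$.*

*Proof.* Let $i$ lead, and put $H=r_i=\mathsf{Gap}(\sigma)\le1$ and $\theta=\varepsilon/6$. Consider moving a fraction $\theta$ of the way to a best response in the whole game. By (1) and convexity, each opponent's charge is at most $(1-\theta)r_j+\theta\le H$. This resolve is therefore certified, and so $g\ge\theta H$.

Now apply Lemma 2 with $G=H$. After the half step, $r_i\le(1-\theta/2)H$, and $r_j\le H-\theta/2\le(1-\theta/2)H$ for $j\neq i$. □

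**Theorem 1 (Termination).** *With two or three seats, the damped round robin started at any blueprint $\beta$ stops after at most $60\,\mathsf{Gap}(\beta)/\varepsilon^2$ updates. Every update is certified and has positive gain.*

*Proof.* Each update is certified by Lemma 2. Its gain is positive because $g>\varepsilon$ or, for a leader, $g\ge\theta H$.

Split the run into phases. A phase opens at some gap $G>\varepsilon$, and closes with the first update that brings the gap to at most $(1-\varepsilon/12)G$. Measure room from $G$. While the phase is open, some seat has room below $\varepsilon/12$. By Lemma 3, every update that does not close the phase has $g>\varepsilon$.

Let $i$ be the first seat to move in the phase. Each of its non-closing updates lowers $r_i$ by more than $\varepsilon/2$. It therefore makes at most $2G/\varepsilon$ of them before a different seat $j$ moves.

Suppose that $j$'s update leaves the phase open. By Lemma 2, $j$ now has room above $\varepsilon/2$ and $i$ has room above $\varepsilon/4$. With two seats this is a contradiction.

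With three seats, let $k$ be the third. At most one turn, which is $i$'s, comes before $k$'s next turn. If the phase is still open when $k$'s turn arrives, then $i$ and $j$ both still have room above $\varepsilon/4$. The seat with room below $\varepsilon/12$ must be $k$. Since $\varepsilon/4-\varepsilon/12=\varepsilon/6$, seat $k$ leads, and its half step closes the phase.

Every phase, including an unfinished last one, thus has at most $2G/\varepsilon+3\le5G/\varepsilon$ updates. The opening gaps decay geometrically and sum to at most $12\,\mathsf{Gap}(\beta)/\varepsilon$. □

The same proof works with the true regrets $r_p(\sigma')$ as charges. That version stops where no seat has even a *safe* update of gain above $\varepsilon$.

**Corollary 1 (Approximation scheme).** *Given a rational game tree with two or three seats and payoffs in $[0,1]$, and a rational blueprint $\beta$, an $\varepsilon$-stable profile of gap at most $\mathsf{Gap}(\beta)$ can be computed in time polynomial in the input length and $1/\varepsilon$.*

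**Proposition 1 (Lower bound).** *For every integer $k\ge1$ there is a two-seat game with payoffs in $[-2,0]$, and a blueprint, from which reaching a $10^{-5}k^{-2}$-stable profile takes more than $k/2$ safe updates.*

Both are proved in Appendix A.

## 5 FOUR SEATS: STOPPING IS UNDECIDABLE

**A counter machine.** There is a deterministic counter program whose set of halting inputs is $\Sigma_1$-complete (Minsky, 1967). Fix one, with $d$ counters and a single halting state. Each instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not.

Subdivide every transition into four, the last three leaving the counters alone. Append one more such transition, from the old halting state to a new halting state $h$. The states now split as $Q=Q_A\sqcup Q_B$, with the initial state in $Q_A$ and $h\in Q_B$. Every transition crosses sides, and two states are joined by at most one transition.

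A *configuration* is a point $(q,z)\in Q\times[0,1]^d$ with $z_k=2^{-m_k}$, where $m_k$ is the value of counter $k$. Each transition is a system of affine equations $\ell(z,z')=0$:

- an increment has $z_k-2z_k'=0$;
- a decrement has $2z_k-z_k'=0$;
- a zero branch has $z_k-1=z'_k-1=0$;
- every untouched counter has $z_k-z_k'=0$.

Two points of $Q\times[0,1]^d$ are *adjacent* if a transition joins their states, in either direction, and its equations hold. Because coordinates cannot exceed one, a point adjacent to a configuration is itself a configuration, and is its successor or one of its predecessors. Write $c_0,c_1,\dots$ for the run on input $w$.

**Configurations as mixed strategies.** Two seats $A$ and $B$ are the *walkers*. An action of $A$ is a pair $(q,v)\in Q_A\times\{0,1\}^d$, and likewise for $B$. A mixed strategy *holds* the point $(q,\mathbb E[v\mid q])$ for each state $q$ of positive probability. The walkers are *consistent* if every point held by one is adjacent to every point held by the other.

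A *test* is a function of the walkers' actions. Let $I_{qq'}$ indicate that they play the states $q\in Q_A$ and $q'\in Q_B$. We use these tests:

- the zero function;
- $I_{qq'}/4$, for each pair of states that no transition joins;
- $\pm I_{qq'}\ell/4$, for each equation $\ell$ of a transition joining $q$ and $q'$, evaluated at the two played vectors.

All of them take values in $[-\frac12,\frac12]$.

**Lemma 4 (Consistency).** *The walkers are consistent if and only if every test has non-positive expectation. Suppose they hold only configurations from which the machine runs forever. Then this remains true after any update by one walker that leaves them consistent.*

*Proof.* The walkers are independent and $\ell$ is affine. Hence $\mathbb E[I_{qq'}]=\Pr[q]\Pr[q']$, and $\mathbb E[I_{qq'}\ell]$ is this product times the value of $\ell$ at the held points. This proves the first claim.

After an update, every point held by the mover is adjacent to a configuration held by the other walker. The machine is deterministic, so adjacent configurations either both lead to halting or both do not. □

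**A chase without rest.** Consistency confines the walkers. A second constraint ensures that one of them always wants to move.

**Lemma 5 (Chase).** *Let $A$ choose $x\in[-1,1]^2$ and receive $\det(y,x)$. Let $B$ choose $y\in[-1,1]^2$ and receive $\det(x,y)$. If $\langle x,y\rangle\ge1/10$, one of them can gain more than $1/10$ while preserving this inequality.*

*Proof.* By symmetry assume $|y|\ge|x|$, so that $|y|^2\ge1/10$. There is a unit vector $x'$ with $\langle x',y\rangle=1/10$ and
$$\det(y,x')=\sqrt{|y|^2-1/100}\ge3/10.$$
If $\det(y,x)<1/5$, then $A$ moves to $x'$. Otherwise $|x|\ge1/(5\sqrt2)>1/10$. Then $B$ may move to $x/|x|$, which raises its payoff from at most $-1/5$ to $0$. □

**Theorem 2 (Undecidability).** *There is a four-seat zero-sum normal-form game with rational payoffs, and a computable map from inputs $w$ to rational blueprints $\beta_w$, with the following properties.*

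1. *If the machine halts on $w$, finitely many certified resolves, each of gain at least $2$, lead from $\beta_w$ to a Nash equilibrium.*
2. *If it does not, no sequence of safe updates leads from $\beta_w$ to a $1/10$-stable profile.*

*Proof.* **The game.** Extend $A$'s action by a vector $\xi\in\{\pm1\}^2$ and $B$'s by $\zeta\in\{\pm1\}^2$, with means $x$ and $y$. Add the test $1/10-\langle\xi,\zeta\rangle$, and put $V=\max_T\mathbb E[T]\ge0$, the maximum being over all tests. Thus $V=0$ exactly when the walkers are consistent and $\langle x,y\rangle\ge1/10$.

Seats $1$ and $2$ are the *guards*. Each is either idle or active, and an active guard $1$ also picks a test $T$. Let $R$ indicate that $B$'s state is not $h$. The payoffs are

$$u_1=\begin{cases}5+T&\text{if active,}\\-R\cdot\mathbf 1[2\text{ is active}]&\text{if idle,}\end{cases}\qquad u_2=\begin{cases}5&\text{if active,}\\-R\cdot\mathbf 1[1\text{ is active}]&\text{if idle,}\end{cases}$$

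$$u_B=R\det(\xi,\zeta)+2(1-R),\qquad u_A=-u_1-u_2-u_B .$$

While both guards are idle, they earn $0$ and have best-response values $5+V$ and $5$. The walkers' payoffs then lie in $[-2,2]$, whatever the walkers play.

Call a profile *locked* if both guards are idle and $V=0$. A locked profile has gap $5$, so a walker's update from it is safe only if it keeps $V=0$. Conversely, any such update is certified: by (1), the guards' charges are $5$ and the walkers' charges are at most $4$.

Let $e_0=(1,0)$, $e_1=(1,1)$, $e_2=(0,1),\dots$ run periodically through the eight non-zero points of $\{-1,0,1\}^2$, anticlockwise. Then $\langle e_t,e_{t+1}\rangle=\det(e_t,e_{t+1})=1$. In $\beta_w$ the guards are idle, $A$ holds only $c_0$ with $x=e_0$, and $B$ holds only $c_1$ with $y=e_1$. This profile is locked.

**The machine runs forever.** We show by induction that every safely reachable profile is locked and holds only configurations from which the machine runs forever. At such a profile, $R=1$ almost surely. If one guard becomes active with probability $a>0$, the other guard's regret becomes $5+a$, so the guards cannot move. A safe update by a walker keeps $V=0$, and Lemma 4 completes the induction.

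At every such profile the walkers' payoffs are those of Lemma 5. A walker can realise the vector that the lemma provides by drawing its signs independently of $(q,v)$, which leaves its held points unchanged. This is a certified resolve of gain above $1/10$.

**The machine halts.** Suppose one walker is at $(c_t,e_t)$, the other is at $(c_{t+1},e_{t+1})$, and $c_{t+1}$ is not halting. The first moves to $(c_{t+2},e_{t+2})$. The profile stays locked, and the mover's payoff rises from $-1$ to at least $1$. Eventually $B$ holds a configuration with state $h$, so $R=0$.

Now guard $1$ becomes active with the zero test, and then guard $2$ becomes active. Each gains $5$, and the gap is $5$ before each move. Throughout, $B$ earns its maximum of $2$, and $A$'s payoff does not depend on its own action.

Each of the two moves lowers $A$'s payoff and best-response value by $5$, so $A$'s charge is $5$. It changes neither quantity for $B$ or for the other guard. Both moves are therefore certified, and afterwards all four regrets vanish. □

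**Corollary 2.** *In this game it is $\Sigma_1$-complete to decide whether safe updates can lead from a given rational blueprint to a $1/10$-stable profile. The same holds with certified resolves as the updates, or with a Nash equilibrium as the target. The number of updates needed has no computable bound.*

*Proof.* Hardness is Theorem 2. For each $k$, the existence of a suitable sequence of length $k$ is a first-order sentence over the reals, and is therefore decidable (Tarski, 1951). This gives membership in $\Sigma_1$. It also shows that a computable bound would decide the problem. □

**Full steps at three seats.** In the re-anchored round robin of Anonymous (2027), a seat applies its best certified resolve in full if the gain exceeds a threshold, and passes otherwise. We consider this rule without a step limit. Under it, the walkers can take turns doing the work of the second guard.

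**Theorem 3 (Undamped resolving).** *There is a three-seat zero-sum normal-form game, with computable blueprints $\beta_w$, in which this rule stops if and only if the machine halts on $w$. This holds for every seat order, every tie-breaking rule and every threshold in $[0,2)$.*

*Proof.* Drop guard $2$, the sign vectors and their test. Add a state $h'\in Q_A$ and a transition $h\to h'$ with the unsatisfiable equation $1=0$, together with the corresponding tests.

Let $W=1$ if a transition leads from $B$'s state to $A$'s, $W=-1$ if one leads the other way, and $W=0$ otherwise. The guard earns $0$ when idle and $2+T$ when active with test $T$. Let $M=1$ when it is idle and $M=2$ when it is active. Set $u_B=-MW$ and $u_A=MW-u_1$.

Consider a profile in which the guard is idle, one walker holds only $c_t$, and the other holds only $c_{t+1}$. The blueprint is the case $t=0$. Every state except $h'$ has an outgoing transition, so both walkers have best-response value $1$. The walker in front has regret $0$ and passes. The walker behind has regret $2$, and so does the guard.

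If the guard becomes active with probability $a>0$, the walker behind has regret at least $2(1+a)-a>2$, because $|T|\le\frac12$. Hence the guard passes too.

By Lemma 4 and (1), an update of the walker behind is certified exactly when it is consistent. It then earns $1$ on the successor of $c_{t+1}$ and $-1$ on every predecessor. If $c_{t+1}$ is not halting, every optimal resolve holds only $c_{t+2}$ and gains $2$. If $c_{t+1}$ is halting, no gain is possible and all seats pass.

Best-response values are constant along this run. The ledger of charges that the original rule uses within a round therefore equals the true regrets. □

## 6 THE COST OF FINDING A STABLE PROFILE

An algorithm need not follow safe updates, and could try to jump straight to a stable profile. We use two known facts. Finding a $1/m$-equilibrium of an $m\times m$ bimatrix game with payoffs in $[0,1]$ is PPAD-hard (Chen et al., 2009). Finding an $\alpha$-equilibrium of a normal-form game, with $\alpha>0$ given in binary, is in PPAD (Daskalakis et al., 2009).

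**Theorem 4 (Search).** *For four-seat normal-form games with payoffs in $[0,1]$, and $1/\varepsilon$ given in unary, both of the following problems are PPAD-complete.*

*(a) Find an $\varepsilon$-stable profile.*

*(b) Given a constant-sum game and a blueprint $\beta$, find an $\varepsilon$-stable profile of gap at most $\mathsf{Gap}(\beta)$.*

*Proof.* An $\varepsilon$-equilibrium solves (a). Problem (b) is solved by $\beta$ if its gap is zero, and otherwise by a $\min\{\varepsilon,\mathsf{Gap}(\beta)\}$-equilibrium. For hardness, fix an $m\times m$ game $\Gamma$ and put $\alpha=1/m$.

(a) Seats $1$ and $2$ play $\Gamma$. Independently, seats $3$ and $4$ play $\Gamma$ with payoffs multiplied by $\alpha$. Take an $\alpha^2$-stable profile, and suppose that the first pair is not at an $\alpha$-equilibrium. Then the gap exceeds $\alpha$.

By (1), any update by seat $3$ or $4$ charges seats $1$ and $2$ their current regrets, and charges seats $3$ and $4$ at most $\alpha$. Every such update is therefore certified. Stability gives $r_3,r_4\le\alpha^2$, so the second pair is at an $\alpha$-equilibrium of $\Gamma$.

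(b) Shift the payoffs of $\Gamma$ into $[1,2]$ and put $\gamma=\alpha/20$. The walkers choose only $\xi$ and $\zeta$. The guards' payoffs are as follows.

- An idle guard earns $0$.
- An active guard $1$ picks a row and a test $T\in\{0,\ 1/10-\langle\xi,\zeta\rangle\}$, and earns $\gamma(5+T)$.
- An active guard $2$ picks a column and earns $5\gamma$.
- If both are active, they also receive their payoffs in $\Gamma$.

Set $u_B=\gamma\det(\xi,\zeta)$ and $u_A=-u_1-u_2-u_B$. The blueprint has idle guards and $x=y=(1,1)$, so its gap is $5\gamma$.

Take a $\gamma/10$-stable profile of gap at most $5\gamma$, in which the guards are active with probabilities $a$ and $b$. If $a=b=0$, the bound on the gap forces $\langle x,y\rangle\ge1/10$. As in Theorem 2, Lemma 5 then gives a certified gain above $\gamma/10$. Hence $\max\{a,b\}>0$.

Since $\mathrm{BRV}_1\ge5\gamma+b$, we have $(1-a)(5\gamma+b)\le r_1\le5\gamma$, and similarly for guard $2$. Thus
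$$(1-a)b\le5\gamma a,\qquad(1-b)a\le5\gamma b.$$
Use the first inequality if $b\ge a$ and the second otherwise. Either way $\min\{a,b\}\ge1-5\gamma\ge3/4$.

Consider the row and column distributions conditional on being active. By changing only its row or column, a guard can gain $ab>1/2$ times its regret in $\Gamma$ under these distributions. Those regrets are therefore at most $10\gamma\le\alpha$. Rescaling all payoffs into $[0,1]$ changes $\varepsilon$ by a constant factor. □

## 7 MOVING THE THRESHOLD

**A frozen trunk costs one seat.** Lemma 3 uses a resolve of the whole game. The subgame lists in the poker experiments of Anonymous (2027) appear to omit the root, so Theorem 1 does not cover those runs as they stand. Omitting the root can change the answer.

**Proposition 2 (Restricted subgames).** *Restrict updates and stability to a prescribed family of public subgames. With two seats, the bound of Theorem 1 still holds for the damped round robin without the clause for leading seats. With three seats, reachability of a $1/10$-stable profile is undecidable in a fixed zero-sum game.*

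*Proof.* Without that clause, every update has $g>\varepsilon$. The two-seat case of Theorem 1 then uses only Lemma 2.

For three seats, delete guard $2$ from the game of Theorem 2. Guard $1$ first decides privately whether to be idle. The only permitted subgame starts after this decision, and contains the choice of test and the walkers' moves. The guard therefore stays idle and has no profitable resolve.

From a locked profile, the guard's deficit is the new value of $V$, so the walkers have the same safe and certified updates as before. The non-halting case is unchanged. In the halting case, the profile is $0$-stable once $B$ reaches $h$. □

**A Euclidean cap removes the threshold.** The obstruction comes from measuring safety by the largest regret, which ignores progress made below the top.

**Proposition 3 (Euclidean safety).** *Take any number of seats and any family of subgames. Admit a resolve from $\sigma$ when $\sum_p\rho_p^2\le\sum_pr_p(\sigma)^2$. Any sequence of half steps toward admitted resolves of gain above $\varepsilon$ has length at most $4\sum_pr_p(\beta)^2/\varepsilon^2$. It keeps the gap at most $\sqrt n\,\mathsf{Gap}(\beta)$.*

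*Proof.* By Lemma 1, the new regrets satisfy $0\le r_p'\le(r_p+\rho_p)/2$. Hence
$$\sum_p r_p'^2\le\tfrac12\sum_pr_p^2+\tfrac12\sum_p\rho_p^2-\tfrac14\sum_p(r_p-\rho_p)^2\le\sum_pr_p^2-\varepsilon^2/4,$$
because $r_i-\rho_i>\varepsilon$. Both claims follow. □

## 8 CONCLUSION

Certified resolving has a threshold between three seats and four. Up to three, a stable profile is always within $O(\varepsilon^{-2})$ profitable certified updates. At four, reaching one is undecidable and finding one is PPAD-complete.

The results have limits. Theorem 1 recomputes exact regrets at every turn, so it bounds the number of updates without making each one local. The undecidability proofs rely on exact ties and a zero budget, and we make no claim about generic games. Two questions remain open: the best exponent of $1/\varepsilon$ at three seats, which lies between $1/2$ and $2$, and whether Theorem 4(a) holds for constant-sum games.

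## A PROOFS

### A.1 Proof of Corollary 1

Each turn solves polynomially many linear programs, so only the lengths of the numbers need attention.

Suppose seat $i$ moves repeatedly while the other plans stay fixed. Let $L$ be the bit length of the game and those plans. Write each program in $i$'s whole-game realisation weights, with the weights outside the subgame pinned and the continuation values multiplied by $\omega_\eta$. Its constraint matrix then does not depend on $i$'s current plan.

Best responses can be taken pure. Each right-hand side is therefore a linear form in the current plan, and the coefficients of these forms share a fixed denominator of length $\mathrm{poly}(L)$. By Cramer's rule, a half step toward a basic optimal solution multiplies the plan's common denominator by an integer of length $\mathrm{poly}(L)$. So $k$ consecutive updates by one seat add $k\cdot\mathrm{poly}(L)$ bits.

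A phase consists of at most four such blocks, by seats $i,j,i,k$ in the notation of Theorem 1. Its numbers thus have length polynomial in $1/\varepsilon$, the size of the game, and the length of the opening profile.

When a phase closes, round all behavioural probabilities to a fixed inverse-polynomial grid, fine enough to move the gap by at most $\varepsilon^2/24$. Since the phase opened at $G>\varepsilon$, the rounded profile has gap at most $(1-\varepsilon/24)G$. The phase argument assumes nothing else about the opening profile, so the bound on the number of updates at most doubles. The gap never exceeds $\mathsf{Gap}(\beta)$, and the stopping test is applied exactly to the profile returned. □

### A.2 Proof of Proposition 1

Put $c=1/40$ and $s=c/(4k^2)$. Each seat either quits or picks a point of the grid $\{0,s,2s,\dots,1\}$. Quitting pays $0$, and picking a point against a seat that quits pays $-1$. If the seats pick $a$ and $b$, both receive $-\psi(a,b)$, where
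$$\psi(a,b)=c(a+b)+f(a-b),\qquad f(t)=\min\{k^2t^2,1\}.$$

Both best-response values are always $0$. Let $p$ and $q$ be the quitting probabilities, and let $\Psi$ be the mean of $\psi$ given that neither seat quits. Then
$$r_1=(1-p)\big((1-q)\Psi+q\big),\qquad r_2=(1-q)\big((1-p)\Psi+p\big).$$
The blueprint $a=b=1$ has gap $1/20$.

Safe updates preserve $p,q\le1/10$, because $(1-q)p$ and $(1-p)q$ stay at most $1/20$ and only one of $p,q$ changes at a time. It follows that $\Psi<1/4$. The medians of the two conditional distributions on the grid therefore differ by less than $1/k$, since otherwise $f=1$ with probability at least $1/4$. So each update lowers the smaller median by at most $1/k$. After at most $k/2$ updates, both medians are at least $1/2$.

At such a profile, consider the two updates in which one seat replaces its point $t$ by $\max\{t-s,0\}$, and add their effects on $\Psi$. The linear term contributes at most $-cs$, because each point is non-zero with probability at least $1/2$.

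When $a,b>0$, the other term contributes
$$f(a-b-s)+f(a-b+s)-2f(a-b)\le2k^2s^2,$$
because $f(t)-k^2t^2$ is concave. When $a=0$ or $b=0$, it contributes at most $0$.

The total is at most $-cs+2k^2s^2=-cs/2$, so one of the two updates lowers $\Psi$ by at least $cs/4$. That update raises both payoffs by at least $0.81\,cs/4>10^{-5}k^{-2}$, and it is certified by (1). □
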